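\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amsthm,amssymb}
\usepackage[parfill]{parskip}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{mydef}[thm]{Definition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{nb}{Note}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Tor}{\mathbb{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\oo}{\mathsf{o}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\clip}{clip}

\title{\bfseries Classification by fidelity forced Allen--Cahn on random geometric graphs: an implicit kernel rule and a sharp label threshold in the pinned regime}
\author{Claude}
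\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We identify the classifier produced by the double-obstacle graph Allen--Cahn equation (ACE) with fidelity forcing, and by its semi-discrete implicit Euler (SDIE) scheme, when the unlabelled vertices start midway between the two classes and the dynamics run indefinitely. The data are $N$ independent points with a positive $\alpha$-H\"older density on the flat $d$-torus, of which $m=o(N)$ carry noisy labels. The graph has Gaussian weights of width $\sigma$, where $N\sigma^d\geq(\log N)^{1+c}$ and $\sigma^\alpha\log N\to0$. We use exact diffusion with the random walk Laplacian, and fix an interface parameter $\eps<1/2$ and a time step $\tau<\eps$.

Among the vertices at which the classes are not equally likely, all but $o(N)$ end with the label given by the supervised Gaussian kernel rule of an explicit bandwidth $h$. For the ACE, $h^2=\eps\sigma^2\log\big(N\sigma^d/(1+m\sigma^d)\big)$. With a fixed number of labels the output is their Voronoi partition, whatever the density. When the labels are noisy and informative, the output is Bayes consistent if and only if $m\sigma^d(\log N\sigma^d)^{d/2}\to\infty$, whereas the Merriman--Bence--Osher (MBO) scheme, which is the case $\tau=\eps$, is consistent if and only if $m\sigma^d\to\infty$. Thus, on the same graph, every SDIE scheme with $\tau<\eps$ needs fewer labels than the MBO scheme by an unbounded factor.

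{\bf 2020 AMS Classification.} 62H30, 35R02, 35K57, 60D05, 62G20.
\end{abstract}

\section{Introduction}
This paper concerns the graph Allen--Cahn equation (ACE) with fidelity forcing, and the semi-discrete implicit Euler (SDIE) scheme for it that was introduced by Budd, Van Gennip, and Latz \cite{BGL}. The scheme has an interface parameter $\eps$ and a time step $\tau\in(0,\eps]$. At $\tau=\eps$ it is the fidelity forced Merriman--Bence--Osher (MBO) scheme of \cite{MKB}, and as $\tau\downarrow0$ it converges to the ACE. To classify data, one starts from the known labels, puts every other vertex at or near the midpoint of the two classes, and iterates until nothing changes. Two questions about this procedure remain after \cite{BGL}:
\begin{itemize}
\item Which classifier does it compute?
\item Is anything gained by taking $\tau<\eps$?
\end{itemize}
The second question motivated the experiments in \cite{BGL}, which found no gain.

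We answer both questions for Gaussian random geometric graphs on a flat torus, with $\eps<1/2$ and a label rate that tends to zero. In this range of $\eps$ a vertex that has reached a class never leaves it, so that interfaces are \emph{pinned}. The output is then decided by the way in which the dynamics leave the unstable midpoint.

\subsection{Contributions of this work}
Under Assumption \ref{ass}, and starting from the exact midpoint unless we say otherwise, we have:
\begin{itemize}
\item Proved that, for $\tau<\eps$ and for the ACE, the terminal state agrees with a supervised Gaussian kernel rule at most vertices where the classes are not equally likely (Theorem \ref{main}). The bandwidth is explicit, and the result covers every number of labels $1\leq m=o(N)$.
\item Deduced the limiting classifier in each regime. It passes from the nearest neighbour rule, through a one-parameter critical family, to the Bayes rule (Corollary \ref{regimes}).
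\item Found necessary and sufficient conditions for Bayes consistency with noisy labels. They separate every scheme with $\tau<\eps$ from the MBO scheme (Theorem \ref{threshold}).
\item Shown that at low label rates the global minimisers of the Ginzburg--Landau functional are asymptotically constant, even in regimes where its gradient flow is Bayes consistent (Proposition \ref{minimisers}).
\item Shown that, for $\tau<\eps$, any fixed offset of the initial state from the midpoint makes the output asymptotically constant (Proposition \ref{offset}).
\end{itemize}
All of these concern exact graph diffusion. We do not analyse the rank reduction used for the computations in \cite{BGL}.

\subsection{Background}
Classification by the graph ACE is due to Bertozzi and Flenner \cite{BF}, and the MBO variant to Merkurjev, Kosti\'c, and Bertozzi \cite{MKB}. Pinning for small $\eps$ or $\tau$ was established in \cite{vGGOB}. The SDIE scheme was introduced without forcing in \cite{BG}.

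The large data theory of these methods has followed two lines. The first studies energies. The Ginzburg--Landau functional on point clouds $\Gamma$-converges to a weighted perimeter \cite{TT,CT}, as does the MBO energy, also with a forcing term \cite{LL1}. The second studies the motion of an interface that is given in advance. Laux and Lelmi \cite{LL2} proved that the unforced MBO scheme, started from a smooth set with a diffusion length much larger than $\sigma$, converges to weighted mean curvature flow. Neither line says which partition the dynamics create from scattered labels, and we know of no earlier result that does so in the large data limit.

More is known for methods defined by a convex problem or a linear equation; see e.g.\ \cite{DSST,HHRS}. Laplace learning degenerates to a constant at low label rates \cite{NSZ,CST}. This has motivated alternatives such as Poisson learning \cite{CCTS} and graph eikonal equations \cite{CE}. Our results show that the Allen--Cahn dynamics escape this degeneracy, although the energy that they descend does not.

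Our proofs use two ideas from the theory of reaction--diffusion equations. The first is that small data follow the linearised flow for a logarithmic time, during which the interface is generated \cite{Chen}. The closest result of this kind is that of Hairer, L\^e, and Rosati \cite{HLR}. For the continuum ACE with rough Gaussian initial data, they showed that the interface emerges as the nodal set of a Gaussian field, on a length scale enlarged by the square root of a logarithm. The second idea is that an unstable state is invaded by Fisher--KPP fronts, whose speed is given by a large deviation principle \cite{AW,Wein,Freidlin,ES}. Here we need both mechanisms, for point sources of competing signs on a random graph, together with the whole transition between them. Our main tool is a pair of global Gaussian bounds for the random walk (Lemma \ref{gauss}). For related heat kernel estimates on random geometric graphs see \cite{BCMHY}.

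\subsection{Groundwork}\label{ground}
Let $V=\{1,\dots,N\}$ carry symmetric weights $\omega_{ij}\geq0$ with $\omega_{ii}=0$. Set $\deg_i:=\sum_j\omega_{ij}$ and $P_{ij}:=\omega_{ij}/\deg_i$, and let $\Delta:=I-P$ be the random walk Laplacian. Labels $Y_j\in\{-1,1\}$ are given on $Z\subset V$, and $U:=V\setminus Z$. We replace the $[0,1]$-valued state $u$ of \cite{BGL} by $2u-1$, so that the midpoint is $0$. For a fidelity strength $\mu>0$, let $\Sol_\tau u$ be the value at time $\tau$ of the solution to
\[
\frac{dv}{dt}=-\Delta v-\mu\chi_Z(v-Y),\qquad v(0)=u.
\]
Write $\clip(a):=\max(-1,\min(1,a))$ and $\sgn0:=1$.

\begin{mydef}[Cf. {\cite[Section 2]{BGL}}]\label{dyn}
Let $0\leq\tau\leq\eps$. Put $\I:=\{0,\tau,2\tau,\dots\}$ if $\tau>0$ and $\I:=[0,\infty)$ if $\tau=0$. The trajectory $u_t\in[-1,1]^V$, $t\in\I$, is defined as follows.
\begin{enumerate}
\item[(a)] \emph{(SDIE)} If $0<\tau<\eps$, then $u_{t+\tau}=\clip\big((1-\tau/\eps)^{-1}\Sol_\tau u_t\big)$.
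\item[(b)] \emph{(MBO)} If $\tau=\eps$, then $u_{t+\tau}=\sgn\Sol_\tau u_t$.
\item[(c)] \emph{(ACE)} If $\tau=0$, then $u$ is absolutely continuous and, for a.e.\ $t$,
\[
\frac{du}{dt}=-\Delta u-\mu\chi_Z(u-Y)+\frac u\eps+\beta,
\]
where $\beta(i)\geq0$ if $u(i)=-1$, $\beta(i)=0$ if $|u(i)|<1$, and $\beta(i)\leq0$ if $u(i)=1$.
\end{enumerate}
Unless stated otherwise, $u_0=Y$ on $Z$ and $u_0=0$ on $U$. A vertex $i$ \emph{freezes at} $a\in\{-1,1\}$ if $u_t(i)=a$ for all sufficiently large $t$.
\end{mydef}

The ACE is well-posed (see \cite[Section 2]{BGL} or \cite{Brezis}). It is the gradient flow on $[-1,1]^V$, for the degree-weighted inner product, of
\[
\mathrm{GL}(u):=\frac14\sum_{i,j}\omega_{ij}(u(i)-u(j))^2+\frac1{2\eps}\sum_i\deg_i(1-u(i)^2)+\frac\mu2\sum_{j\in Z}\deg_j(u(j)-Y_j)^2 .
\]

We write $G_s$ for the centred Gaussian density on $\R^d$ with covariance $sI$, and set
\[
b_s(\xi):=e^{-|\xi|^2/2s},\qquad\pi_k(t):=e^{-t}t^k/k!.
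\]
The positive constants $C,c$ may change from line to line. They may depend on the fixed data of Assumption \ref{ass}, but never on $N$ or $\mu$. Any further dependence is shown by a subscript.

\subsection{Paper outline}
Section \ref{results} states the results. Section \ref{tools} develops estimates for the dynamics near the midpoint. Section \ref{identify} uses them to prove Theorem \ref{main}, and Section \ref{conseq} proves the remaining statements.

\section{The terminal classifier}\label{results}
\begin{ass}\label{ass}
The pairs $(X_i,Y_i)\in\Tor^d\times\{-1,1\}$ are independent and identically distributed, where $\Tor^d=\R^d/\mathbb{Z}^d$ and $d\geq1$. The law of $X_1$ has a strictly positive $\alpha$-H\"older density $\rho$, with $\alpha\in(0,1]$. The function $\eta(x):=\Prob(Y_1=1\mid X_1=x)$ is only assumed measurable. The labels on $Z=\{1,\dots,m\}$ are observed, and
\[
\omega_{ij}:=\sum_{z\in\mathbb{Z}^d}e^{-|X_i-X_j+z|^2/2\sigma^2}\qquad(i\neq j).
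\]
The parameters $\eps\in(0,1/2)$ and $\tau\in[0,\eps]$ are fixed. The sequence $\mu=\mu_N>0$ is arbitrary. For some $c_0>0$, the sequences $\sigma=\sigma_N$ and $m=m_N$ satisfy
\[
N\sigma^d\geq(\log N)^{1+c_0},\qquad\sigma^\alpha\log N\to0,\qquad1\leq m=o(N).
\]
\end{ass}

Up to constants, the numbers of vertices and of labels in a neighbourhood are $D:=N\sigma^d$ and $\nu:=m\sigma^d$. We set
\[
L:=\log\frac D{1+\nu},
\]
and note that $L\to\infty$.

\begin{mydef}[Implicit bandwidth]
For $\tau<\eps$ let $g:=-\tau^{-1}\log(1-\tau/\eps)$, with $g:=1/\eps$ if $\tau=0$. Define
\[
h^2:=\frac{\sigma^2L}g,\qquad\kappa_h(x):=\sgn\sum_{j=1}^mY_j\sum_{z\in\mathbb{Z}^d}e^{-|x-X_j+z|^2/2h^2}.
\]
\end{mydef}

Thus $\kappa_h$ is the Gaussian kernel rule built from the labelled points alone, and $h\to0$. We state our results for the unlabelled vertex $N$. By exchangeability, a probability for this vertex is an expected fraction of the unlabelled vertices.

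\begin{thm}\label{main}
Under Assumption \ref{ass} with $0\leq\tau<\eps$,
\[
\Prob\big(\eta(X_N)\neq\tfrac12\text{ and vertex $N$ does not freeze at }\kappa_h(X_N)\big)\to0.
\]
\end{thm}

The limit does not involve $\mu$, and the unlabelled data enter only through the logarithm of their number.

Let $\hat Y:=1$ if vertex $N$ freezes at $1$, and $\hat Y:=-1$ otherwise. The \emph{risk} is $R_N:=\Prob(\hat Y\neq Y_N)$, and the \emph{Bayes risk} is $R^*:=\Ex\min(\eta(X_1),1-\eta(X_1))$.

\begin{cor}\label{regimes}
Let Assumption \ref{ass} hold with $0\leq\tau<\eps$, and suppose that $mh^d\to\Lambda\in[0,\infty]$.
\begin{enumerate}
\item[(a)] If $\Lambda=0$ (for instance if $m$ is fixed), then with probability tending to one vertex $N$ freezes at the label of the nearest labelled point. If also $m\to\infty$, then $R_N\to2\Ex[\eta(X_1)(1-\eta(X_1))]$.
\item[(b)] If $0<\Lambda<\infty$, then
\[
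R_N\to R^*+\int_{\Tor^d}|2\eta(x)-1|\;\Prob\big((2\eta(x)-1)\Sigma_x<0\big)\,\rho(x)\,dx.
\]
Here $\Sigma_x:=\sum_{(z,y)}y\,e^{-|z|^2/2}$, summed over a Poisson process on $\R^d$ of intensity $\Lambda\rho(x)$ with independent marks $y=\pm1$ of mean $2\eta(x)-1$.
\item[(c)] If $\Lambda=\infty$, then $R_N\to R^*$.
\end{enumerate}
\end{cor}

In (a) the partition does not depend on $\rho$. In particular, the decision boundary has no preference for regions of low density.

\begin{thm}[Label threshold]\label{threshold}
Let Assumption \ref{ass} hold, and suppose that $\eta(X_1)\notin\{0,\frac12,1\}$ with positive probability.
\begin{enumerate}
\item[(a)] If $0\leq\tau<\eps$, then $R_N\to R^*$ if and only if $m\sigma^d\big(\log(N\sigma^d)\big)^{d/2}\to\infty$.
\item[(b)] If $\tau=\eps$, then $R_N\to R^*$ if and only if $m\sigma^d\to\infty$.
\end{enumerate}
\end{thm}

For example, if $\sigma=N^{-1/(2d)}$ and $m=\lceil\sqrt N\rceil$, then the ACE and every SDIE scheme with $\tau<\eps$ are consistent, and the MBO scheme is not. The next result shows that this success does not come from minimising the energy.

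\begin{prop}\label{minimisers}
Let Assumption \ref{ass} hold with $m=o(N\sigma^2)$. With probability tending to one, every global minimiser of $\mathrm{GL}$ has the same sign at all but $o(N)$ vertices.
\end{prop}

For $d\geq3$ the example above has $m=o(N\sigma^2)$, so there the flow is consistent while the minimisers are asymptotically constant.

\begin{prop}\label{offset}
Let Assumption \ref{ass} hold with $0\leq\tau<\eps$, but take $u_0=a$ on $U$ for a fixed $a\in[-1,1]\setminus\{0\}$. Then vertex $N$ freezes at $\sgn a$ with probability tending to one.
\end{prop}

\begin{nb}
The experiments in \cite{BGL} lie outside this setting. They label a fixed fraction of the vertices, reduce the rank of $\Delta$, and start from $a=-0.02$. Moreover, $h^2/\sigma^2\leq\eps L$, so the bandwidth can exceed $\sigma$ only if $L>1/\eps$. This is far from true for the values $\eps\leq0.003$ used there.
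\end{nb}

The heuristic behind Theorem \ref{main} is as follows. A label perturbs its neighbours by about $1/D$. The perturbation grows like $e^{gt}$ while it diffuses, so it saturates at time about $L/g$, when it has spread over the distance $h$. If labels are closer together than $h$, they have been averaged by then. If they are much further apart, each one launches a front, and the first front to arrive at a vertex claims it.

\section{The dynamics near the midpoint}\label{tools}
Assumption \ref{ass} is in force from now on, and $N$ is large.

It is convenient to rescale and unfold the torus. We replace each $X_i$ by all the points $(X_i+z-X_N)/\sigma$, $z\in\mathbb{Z}^d$. Two such points $\xi,\xi'$ are joined with weight $b_1(\xi-\xi')$, unless they are copies of the same $X_i$. The random walk on this infinite graph projects onto the original walk, so the periodic extension of $u$ obeys Definition \ref{dyn}.

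Until Section \ref{last}, the symbols $V,U,Z,P$ refer to the unfolded graph. Vertex $i$ has position $\xi_i$, the copy of vertex $N$ at the origin is $\oo$, and $\varrho(\xi):=\rho(X_N+\sigma\xi)$. Functions on $\R^d$ are identified with their restrictions to the vertices.

\subsection{Freezing and comparison}
Let $\mathcal W_t$ be the walk that jumps at rate one according to $P$, and is killed at rate $\mu$ while it is on $Z$. By the Feynman--Kac formula, $\Sol_\tau u(i)$ is the expected value of the following payoff for the walk started at $i$. The payoff is $u(\mathcal W_\tau)$ if the walk survives until time $\tau$, and $Y_j$ if it is killed at $j$.

\begin{lem}\label{freeze}
For $j\in Z$ we have $u_t(j)=Y_j$ for all $t$. If $i\in U$ and $|u_t(i)|>\eps/(1-\eps)$ for some $t$, then $i$ freezes at $\sgn u_t(i)$.
\end{lem}
\begin{proof}
Note that $\eps/(1-\eps)<1$. We treat the positive sign, the negative one being analogous. Suppose that $i\in U$ and $u(i)>\eps/(1-\eps)$, or that $i\in Z$ and $u(i)=Y_i=1$. With probability $e^{-\tau}$ the jump clock does not ring before time $\tau$, and then the payoff is $u(i)$. Hence
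\[
\Sol_\tau u(i)\geq u(i)-\tau(1+u(i))=(1-\tau/\eps)u(i)+\tau\big((1/\eps-1)u(i)-1\big).
\]
The last bracket is positive and increasing in $u(i)$. So for $\tau>0$ the value at $i$ reaches $1$ in finitely many steps and stays there.

For $\tau=0$ we have $du(i)/dt\geq(1/\eps-1)u(i)-1$ at a.e.\ time with $u(i)<1$, provided that $i\in U$ or $Y_i=1$. This gives the same conclusion.
\end{proof}

Let $\tau<\eps$ for the rest of this section. We call the walk \emph{absorbed} at the first time $\zeta$ at which it is killed, or is on $Z$ at a time belonging to $\I$. Let $\lceil t\rceil_\I$ be the least element of $\I$ that is at least $t$. For $t\in\I$, $i\in U$, $j\in Z$, and bounded $\phi:U\to\R$, define
\[
\Lin_t\phi(i):=e^{gt}\,\Ex_i[\phi(\mathcal W_t);\zeta>t],\qquad
w^j_t(i):=\Ex_i\big[e^{g\lceil\zeta\rceil_\I};\ \zeta\leq t,\ \text{absorbed at }j\big].
\]
Then $\Lin_t$ is a positive semigroup, $\sum_jw_t^j\leq e^{gt}$, and the Markov property gives
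\begin{equation}\label{semigroup}
w^j_{t+t'}=\Lin_{t'}w^j_t+w^j_{t'}.
\end{equation}
If $\tau>0$, then $e^{g\tau}=(1-\tau/\eps)^{-1}$. As the labelled vertices do not move, the scheme on $U$ reads
\begin{equation}\label{reduced}
u_{t+\tau}=\clip\Big(\Lin_\tau u_t+\sum_{j\in Z}Y_jw^j_\tau\Big).
\end{equation}
So $w^j$ is the response to label $j$ in the absence of clipping.

\begin{lem}[Comparison]\label{compare}
Let $\phi_t:U\to\R$, for $t\in\I\cap[t_0,t_1]$, be uniformly bounded. If $\tau=0$, let it also be Lipschitz in $t$ at each vertex. Suppose that $\phi_{t_0}\leq u_{t_0}$, that $\phi_t\leq1$ throughout, and that
\[
\phi_{t+t'}\leq\Lin_{t'}\phi_t+\sum_{j\in Z}Y_jw^j_{t'}\qquad\text{whenever }t_0\leq t\leq t+t'\leq t_1.
\]
Then $\phi_t\leq u_t$ throughout.
\end{lem}
\begin{proof}
For $\tau>0$ this follows from \eqref{reduced} by induction, since $\clip(a)\geq\min(1,a)$.

For $\tau=0$ the hypothesis gives, for a.e.\ $t$,
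\[
\frac{d\phi(i)}{dt}\leq(g-1)\phi(i)+\sum_{k\in U}P_{ik}\phi(k)+\sum_{j\in Z}P_{ij}Y_j.
\]
Where $\phi(i)>u(i)$ we have $u(i)<1$, so there $u$ satisfies the reverse inequality. Hence $e:=(\phi-u)_+$ obeys $de(i)/dt\leq g\|e\|_\infty$, and Gr\"onwall's inequality gives $e=0$.
\end{proof}

\subsection{Gaussian bounds for the random walk}
\begin{lem}\label{gauss}
There is a deterministic sequence $\delta=\delta_N$ with $\delta L\to0$ such that the following hold with probability tending to one. For all $i\in V$, $a\in\R^d$, and $s\geq1/2$,
\begin{align}
\sum_{j\in U}P_{ij}G_s(\xi_j-a)&\geq e^{-\delta}G_{s+1-\delta}(\xi_i-a),&
\sum_{j\in V}P_{ij}G_s(\xi_j-a)&\leq e^{\delta}G_{s+1+\delta}(\xi_i-a).\label{step}
\end{align}
Moreover,
\begin{equation}\label{entry}
e^{-\delta}G_{1-\delta}(\xi_i-\xi_j)\leq D\varrho(\xi_j)P_{ij}\leq e^\delta G_{1+\delta}(\xi_i-\xi_j),
\end{equation}
where the upper bound holds for all $i,j$ and the lower bound for $i\in U$, $j\in Z$. Finally, $\sum_jP_{ij}e^{|\xi_i-\xi_j|}\leq C$ for all $i$.
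\end{lem}
\begin{proof}
Let
\[
\delta_0:=\Big(\frac{\log N}D\Big)^{1/(d+3)}+\sigma^\alpha+\frac mN.
\]
Since $L\leq\min(\log D,\log(N/m))$, Assumption \ref{ass} gives $\delta_0L\to0$.

Divide the torus into congruent cubes whose rescaled diameter lies in $[\delta_0/2,\delta_0]$. There are at most $N$ cubes, and each contains on average at least $c\delta_0^{-3}\log N$ unlabelled vertices. We apply Chernoff's bound with relative deviation $\delta_0$, and a union bound. With probability tending to one, every rescaled cube $Q$ then satisfies
\begin{equation}\label{count}
e^{-C\delta_0}D|Q|\leq\sum_{j\in U,\ \xi_j\in Q}\frac1{\varrho(\xi_j)}\leq\sum_{j\in V,\ \xi_j\in Q}\frac1{\varrho(\xi_j)}\leq e^{C\delta_0}D|Q|,
\end{equation}
even if one vertex is left out of the sums.

If $|\xi-\xi'|\leq\delta_0$, then the Cauchy--Schwarz inequality gives $|\xi|^2/(s+\delta_0)\leq|\xi'|^2/s+\delta_0$. Using this twice, we find for $s\geq1/2$ that
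\begin{equation}\label{shift}
e^{-C\delta_0}G_{s-\delta_0}(\xi)\leq G_s(\xi')\leq e^{C\delta_0}G_{s+\delta_0}(\xi).
\end{equation}
Also $|\log\varrho(\xi)-\log\varrho(\xi')|\leq C\delta_0(1+|\xi-\xi'|^2)$ for all $\xi,\xi'$. Therefore
\begin{equation}\label{density}
e^{-C\delta_0}\frac{G_{1-C\delta_0}(\xi_i-\xi_j)}{\varrho(\xi_j)}\leq\frac{G_1(\xi_i-\xi_j)}{\varrho(\xi_i)}\leq e^{C\delta_0}\frac{G_{1+C\delta_0}(\xi_i-\xi_j)}{\varrho(\xi_j)}.
\end{equation}

Now sum \eqref{density} over the neighbours $j$ of $i$. Each cube contains at most one copy of $i$. So \eqref{count} and \eqref{shift} let us replace the sum over each cube by $D$ times an integral, at the cost of a factor $e^{\pm C\delta_0}$ and a change of $\delta_0$ in the variance. This shows that $\sum_jG_1(\xi_i-\xi_j)$ is within a factor $e^{C\delta_0}$ of $D\varrho(\xi_i)$. Together with \eqref{density}, it proves \eqref{entry} for $\delta:=C\delta_0$.

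Next multiply \eqref{density} by $G_s(\xi_j-a)$ before summing, and apply \eqref{shift} to both Gaussians. The integral is now a convolution, in which the variances add, and we obtain \eqref{step} after enlarging $C$. The last claim follows from \eqref{entry} and \eqref{count}.
\end{proof}

We work on this event from now on. Its last property gives $\Ex_\oo[e^{|\xi_{\mathcal W_t}|};\zeta>t]\leq e^{Ct}$, and so
\begin{equation}\label{exit}
\Lin_t\chi_{\{|\xi|>R\}}(\oo)\leq e^{Ct-R}.
\end{equation}

Define
\[
H(p):=e^{p^2/2}-1,\qquad H^*(v):=\sup_{p\geq0}\,(pv-H(p)).
\]
These are the cumulant generating function and the rate function of a walk that makes standard Gaussian jumps at rate one. Let $c_*>0$ solve $H^*(c_*)=g$.

\begin{lem}\label{response}
There is a function $q$, independent of $i$, $j$, and $t$, with $ce^{gs}\leq q(s)\leq Ce^{gs}$ and the following property. Put
\[
c_k(t):=\int_0^tq(s)\pi_{k-1}(s)\,ds,\qquad F^\pm_t:=\sum_{k\geq1}c_k(t)e^{\pm\delta k}G_{k(1\pm\delta)}.
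\]
Then for $i\in U$, $j\in Z$, and $t\in\I$,
\begin{equation}\label{twosided}
F^-_t(\xi_i-\xi_j)\leq D\varrho(\xi_j)\,w^j_t(i)\leq F^+_t(\xi_i-\xi_j).
\end{equation}
In particular, for $0\leq p\leq\max(1,c_*)$,
\begin{equation}\label{expo}
w^j_t(i)\leq\frac CD\exp\big(t(g+H(p)+C\delta)-p|\xi_i-\xi_j|\big).
\end{equation}
\end{lem}
\begin{proof}
Consider a visit to $j$ that starts with a jump at time $s$. It ends in absorption if killing, or the time $\lceil s\rceil_\I$, comes before the next jump. The probability of this depends only on $s$, $\tau$, and $\mu$, and lies in $[e^{-\tau},1]$. Let $q(s)$ be this probability multiplied by $e^{g\lceil s\rceil_\I}$. Decomposing according to the start of the last visit gives
\[
w^j_t(i)=\int_0^tq(s)\,\Ex_i[P_{\mathcal W_s\,j};\zeta>s]\,ds.
\]
We bound the expectation below by keeping only the paths that stay in $U$ up to time $s$, and above by ignoring absorption. If $k-1$ jumps occur before time $s$, we apply \eqref{entry} once and \eqref{step} $k-1$ times. This proves \eqref{twosided}.

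For \eqref{expo}, use
\begin{equation}\label{chernoff}
G_{k(1+\delta)}(\xi)\leq\exp\big(k(1+\delta)p^2/2-p|\xi|\big),
\end{equation}
sum the Poisson series, and integrate over $s$.
\end{proof}

\subsection{Travelling subsolutions}
A Gaussian bump can be moved at the optimal large deviation cost without changing its shape. Hence its height can be kept below the clipping level.

\begin{lem}\label{bump}
For $s\geq1$, $t\in\I$, and $a,v\in\R^d$ with $|v|\leq2c_*$,
\[
\Lin_t\,b_s(\cdot-a)\geq\exp\Big(t\big(g-H^*(|v|)-C(\delta+1/s)\big)\Big)\,b_s(\cdot-a-tv)\qquad\text{on }U.
\]
\end{lem}
\begin{proof}
Take $a=0$, the general case being identical. Put $\tilde t:=te^{-\delta}$, and let $\Xi$ be the sum of a Poisson number, with mean $\tilde t$, of independent standard Gaussian vectors. Keeping only the paths that stay in $U$ and iterating \eqref{step}, we get
\[
\Lin_tb_s(i)\geq e^{gt}\sum_{k\geq0}\pi_k(t)e^{-\delta k}\big(G_{k(1-\delta)}*b_s\big)(\xi_i)\geq e^{(g-\delta)t}\,\Ex\,b_s\big(\xi_i-\sqrt{1-\delta}\,\Xi\big),
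\]
where $G_0$ is the Dirac mass.

Tilt the law of $\Xi$ by the density $\exp(p\cdot\Xi-\tilde tH(|p|))$, with $p\in\R^d$ chosen so that $\sqrt{1-\delta}\,\Xi$ has tilted mean $tv$. Then $|p|\leq C$, and the tilted covariance has trace at most $Ct$. The relative entropy of the tilted law is
\[
\tilde t\,H^*\big(e^\delta|v|/\sqrt{1-\delta}\big)\leq t\big(H^*(|v|)+C\delta\big).
\]
By Jensen's inequality under the tilted law,
\[
\log\Ex\,b_s\big(\xi_i-\sqrt{1-\delta}\,\Xi\big)\geq-\frac{|\xi_i-tv|^2+Ct}{2s}-t\big(H^*(|v|)+C\delta\big).\qedhere
\]
\end{proof}

\begin{lem}[Ignition]\label{ignite}
There is a constant $s_0\geq1$ with the following property. Let $J\subseteq Z$ contain all the negative labels, and put $W_t:=\sum_{j\in J}w^j_t$. Suppose that
\[
u_{t_1}\geq e^{-K}b_s-\psi\quad\text{on }U,
\]
where $s\geq s_0$, $K>0$, and $\psi\geq0$ is bounded. Then for $t':=\lceil2K/g\rceil_\I$,
\[
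u_{t_1+t'}(\oo)\geq1-\Lin_{t'}\psi(\oo)-W_{t'}(\oo).
\]
\end{lem}
\begin{proof}
For $s_0$ and $N$ large, Lemma \ref{bump} with $v=0$ gives $\Lin_tb_s\geq e^{gt/2}b_s$. By this and \eqref{semigroup}, Lemma \ref{compare} applies to
\[
\phi_{t_1+t}:=\min(1,e^{gt/2-K})\,b_s-\Lin_t\psi-W_t.
\]
Evaluate at $t=t'$ and at the vertex $\oo$.
\end{proof}

\section{Identification of the terminal state}\label{identify}
Let $\tau<\eps$. It suffices to prove Theorem \ref{main} along a subsequence of any given subsequence. So we may assume that $mh^d\to\Lambda\in[0,\infty]$, that $m$ is constant or tends to infinity, and that one of the inequalities
\[
\nu\geq L^{-0.6d},\qquad\nu<L^{-0.6d}
\]
holds for all $N$. The second forces $\Lambda=0$, since $mh^d=\nu(L/g)^{d/2}$.

Put $T:=L/g$ and $\ell:=\nu^{-1/d}$, and define
\[
\Phi:=\sum_{j\in Z}Y_jG_T(\xi_j),\qquad\bar\Phi:=\sum_{j\in Z}G_T(\xi_j).
\]
Then $\kappa_h(X_N)=\sgn\Phi$. Let $j_1$ be the labelled vertex nearest to the origin, and let $r:=|\xi_{j_1}|$.

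\subsection{The configuration of the labels}
\begin{lem}\label{labels}
For each $\theta_0>0$ there is $M\geq1$ such that, for large $N$, all of the following hold with probability at least $1-\theta_0$.
\begin{enumerate}
\item[(i)] $\#\{j\in Z:|\xi_j|\leq R\}\leq M\nu R^d$ for all $R>0$.
\item[(ii)] If $\nu\geq L^{-0.6d}$, then $\bar\Phi\geq(1+\nu)\exp(-L^{0.21})$.
\item[(iii)] If $\Lambda=0$, then $\ell/M\leq r\leq M\ell$, and $|\xi_j|\geq(1+1/M)r$ for all $j\in Z\setminus\{j_1\}$. Moreover, $\sgn\Phi=Y_{j_1}$.
\item[(iv)] $|\Phi|\geq\bar\Phi/M$, unless $\Lambda=\infty$ and $\eta(X_N)=1/2$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) For $R\geq1/(2\sigma)$ the bound is deterministic. For smaller $R$, apply the weak-type Hardy--Littlewood maximal inequality on the torus to the counting measure of the labelled points. As $X_N$ is independent of these points and has a bounded density, the bound fails with probability at most $C/M$.

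(ii) If $\nu\leq1$, then the expected number of labels within distance $L^{0.602}$ diverges. So with probability tending to one there is such a label, and it contributes at least $\exp(-CL^{0.204})$ to $\bar\Phi$. If $\nu>1$, then with probability tending to one there are at least $c\nu L^{d/2}$ labels within distance $\sqrt L$, and so $\bar\Phi\geq c\nu$.

(iii) If $m$ is constant, then the distances $|\xi_j|/\ell$ have a fixed law and are almost surely distinct and positive. If $m\to\infty$, then given $X_N=x$ the points $\xi_j/\ell$ converge to a Poisson process of intensity $\rho(x)$. In both cases the bounds on the distances follow. Next, $r^2/T\to\infty$ because $\Lambda=0$. Integrating by parts and using (i),
\[
\sum_{j\neq j_1}G_T(\xi_j)\leq C_MG_T\big((1+1/M)\xi_{j_1}\big)=o\big(G_T(\xi_{j_1})\big).
\]
This gives $\sgn\Phi=Y_{j_1}$, and it also proves (iv) when $\Lambda=0$.

(iv) Condition on $X_N=x$, where $x$ is a Lebesgue point of $\eta$. If $\Lambda=\infty$, then Chebyshev's inequality gives
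\begin{equation}\label{lln}
\Phi/\bar\Phi\to2\eta(x)-1\quad\text{in probability.}
\end{equation}
If $0<\Lambda<\infty$, then on bounded sets the marked points $(\xi_j/\sqrt T,Y_j)$ converge in total variation to the marked Poisson process of Corollary \ref{regimes}(b). The expected contribution to $T^{d/2}\bar\Phi$ of the points outside a large ball is uniformly small. Therefore $T^{d/2}\bar\Phi$ is tight, and
\begin{equation}\label{shot}
(2\pi T)^{d/2}\Phi\to\Sigma_x\quad\text{in law.}
\end{equation}
The law of $\Sigma_x$ has no atom. Indeed, given the marks and all the other points, the Poisson point nearest to the origin is uniformly distributed in a ball. Integrating over $x$ completes the proof.
\end{proof}

We record a consequence of (i), obtained by integration by parts. For $p>0$ and $R\geq0$,
\begin{equation}\label{tailsum}
\sum_{j\in Z,\ |\xi_j|\geq R}e^{-p|\xi_j|}\leq CM\nu\,(R+1/p)^d\,e^{-pR}.
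\end{equation}
Taking $p=1$ and $R=0$, and using \eqref{expo} and $\nu/D\leq e^{-L}$, we get
\begin{equation}\label{allsources}
\sum_{j\in Z}w^j_t(\oo)\leq CMe^{Ct-L}.
\end{equation}

The next two propositions are deterministic. In both, $M$ is fixed, the conclusions of Lemmas \ref{gauss} and \ref{labels} are assumed, and $N$ is sufficiently large depending on $M$. Since $\tau<\eps$, the dynamics commute with a change of sign of all the labels.

\subsection{Labels that are averaged before saturation}
\begin{prop}\label{linear}
If $\nu\geq L^{-0.6d}$ and $|\Phi|\geq\bar\Phi/M$, then $\oo$ freezes at $\sgn\Phi$.
\end{prop}
\begin{proof}
We may assume that $\Phi>0$. Let $t_1:=\lceil(L-L^{1/4})/g\rceil_\I$. Call $j\in Z$ \emph{near} if $|\xi_j|\leq L^{0.62}$, and \emph{far} otherwise.

\emph{Step 1: a linear lower bound.} Define
\[
\phi_t:=\sum_{j\text{ near}}Y_jw^j_t-\sum_{j\text{ far}}w^j_t.
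\]
By \eqref{expo} with $p=0$ and Lemma \ref{labels}(i), for $t\leq t_1$ we have on all of $U$
\[
\phi_t\leq CM\nu L^de^{gt_1}/D\leq CML^de^{-L^{1/4}}\leq1.
\]
By \eqref{semigroup} and Lemma \ref{compare}, it follows that $u_{t_1}\geq\phi_{t_1}$.

\emph{Step 2: near labels.} Let $i\in U$ with $|\xi_i|\leq L^{0.3}$. Put $\bar c:=\sum_kc_k(t_1)=\int_0^{t_1}q$, which is comparable to $e^{gt_1}$. Let $k$ be random with law $c_k(t_1)/\bar c$. Then $k-1$ is Poisson with a random mean $s\in[0,t_1]$, and $t_1-s$ has an exponential tail. Hence
\[
\Prob(|k-T|>L^{0.7})\leq\exp(-cL^{0.4}),\qquad\Ex e^{2\delta k}\leq2.
\]
For $|k-T|\leq L^{0.7}$ and $j$ near,
\[
\log\frac{e^{\pm\delta k}G_{k(1\pm\delta)}(\xi_i-\xi_j)}{G_T(\xi_j)}=O\big(L^{-0.06}+\delta L\big)=o(1).
\]
By the Cauchy--Schwarz inequality, the remaining values of $k$ contribute at most $\exp(-cL^{0.4})$ to $F^\pm_{t_1}/\bar c$. This is negligible, since $G_T(\xi_j)\geq\exp(-CL^{0.24})$. Also $\varrho(\xi_j)/\varrho(0)\to1$. So \eqref{twosided} gives, uniformly in such $i$ and $j$,
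\[
w^j_{t_1}(i)=(1+o(1))\,\frac{\bar c}{D\varrho(0)}\,G_T(\xi_j).
\]

\emph{Step 3: far labels.} Take $p=L^{-0.39}$, so that $t_1H(p)\leq CL^{0.22}$ and $pL^{0.62}=L^{0.23}$. By \eqref{expo}, \eqref{tailsum}, and Lemma \ref{labels}(ii), for the same vertices $i$,
\[
\sum_{j\text{ far}}w^j_{t_1}(i)\leq\frac{\bar c}D\,\nu\exp\big(-\tfrac12L^{0.23}\big)=o\Big(\frac{\bar c\,\bar\Phi}D\Big).
\]
Likewise, Lemma \ref{labels}(i) gives $\sum_{j\text{ far}}G_T(\xi_j)\leq\nu\exp(-cL^{0.24})=o(\bar\Phi)$. Combining Steps 1--3, for $|\xi_i|\leq L^{0.3}$ we have
\[
u_{t_1}(i)\geq\frac{\bar c}{D\varrho(0)}\big(\Phi-o(\bar\Phi)\big)\geq\frac cM\exp\big(-L^{1/4}-L^{0.21}\big)\geq e^{-K},\qquad K:=2L^{1/4}.
\]

\emph{Step 4: ignition.} We now have $u_{t_1}\geq e^{-K}b_{s_0}-2\chi_{\{|\xi|>L^{0.3}\}}$ on $U$. Apply Lemma \ref{ignite} with $J=Z$, noting that $t'\leq CL^{1/4}$. By \eqref{exit} and \eqref{allsources},
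\[
u_{t_1+t'}(\oo)\geq1-2\exp\big(CL^{1/4}-L^{0.3}\big)-CM\exp\big(CL^{1/4}-L\big)=1-o(1).
\]
Lemma \ref{freeze} completes the proof.
\end{proof}

\subsection{Labels that compete through fronts}
When labels are sparser, the solution saturates around each of them long before it does so at $\oo$. We then use the linear flow only to bound the competitors of the nearest label, and carry the influence of that label to $\oo$ with a travelling bump.

\begin{prop}\label{front}
If $\nu<L^{-0.6d}$, then $\oo$ freezes at $Y_{j_1}$.
\end{prop}
\begin{proof}
We may assume that $Y_{j_1}=1$. Put $W_t:=\sum_{j\neq j_1}w^j_t$. In this regime $e^L\leq D\leq2e^L$ and $r\geq L^{0.6}/M$.

\emph{Step 1: the arrival time.} Define
\[
t_*:=\max_{p\geq0}\frac{L+pr}{g+H(p)}\geq\frac Lg.
\]
Let $p>0$ be a maximiser, and put $v:=H'(p)=pe^{p^2/2}$. The first order condition reads $v=r/t_*$. Since $H^*(v)=pv-H(p)$, we have
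\begin{equation}\label{arrival}
t_*\big(g+H(p)\big)=L+pr,\qquad t_*\big(g-H^*(v)\big)=L.
\end{equation}
The second identity gives $v<c_*$. Hence $p\leq v\leq Cp$, and the first identity gives $t_*\leq C(L+r)$. It follows that
\[
pr\geq c\,v^2t_*=c\,r^2/t_*\geq c\min(r^2/L,\,r)\geq cL^{0.2}/M^2.
\]
The quantity $pr$ measures the lead of the nearest label. Using $\delta L\to0$, and treating $r\leq L$ and $r>L$ separately, we see that
\begin{equation}\label{small}
\log L+\delta t_*+t_*/L=o(pr).
\end{equation}

\emph{Step 2: the competitors.} Apply \eqref{expo} with this $p$, and \eqref{tailsum} with $R=(1+1/M)r$. Here $\nu r^d\leq M^d$ and $pr\geq1$. By \eqref{arrival} and \eqref{small}, for $t''\geq0$ and $t\leq t_*+t''$,
\begin{equation}\label{compet}
W_t(\oo)\leq C_M\exp\big(Ct''-pr/M+o(pr)\big).
\end{equation}

\emph{Step 3: forming a bump.} Fix $\theta\in(0,1/4)$, to be chosen depending only on $M$. Let $t_0:=\lceil\theta L/g\rceil_\I$ and $s:=t_0/4$. By \eqref{expo} with $p=0$, we have $w_t^{j_1}\leq Ce^{gt_0-L}\leq1$ for $t\leq t_0$. Lemma \ref{compare} therefore gives $u_{t_0}\geq w^{j_1}_{t_0}-W_{t_0}$.

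At least half of the total weight $\sum_kc_k(t_0)\geq ce^{gt_0}$ is carried by $k\in[t_0/2,2t_0]$. For those $k$ we have $e^{-\delta k}G_{k(1-\delta)}\geq cL^{-d/2}b_s$. So by \eqref{twosided},
\[
u_{t_0}\geq A_0\,b_s(\cdot-\xi_{j_1})-W_{t_0},\qquad A_0:=L^{-d}e^{gt_0-L}\leq1.
\]

\emph{Step 4: moving the bump.} Let $t_1$ be the largest element of $\I$ that is at most $t_*$, and put $v':=-\xi_{j_1}/(t_1-t_0)$. Then
\[
v\leq|v'|\leq\min\big((1+C\theta)v,\,2c_*\big).
\]
Since $0\leq(H^*)'(a)\leq a$ for $a\geq0$, it follows that
\[
(t_1-t_0)H^*(|v'|)\leq t_*H^*(v)+C\theta v^2t_*\leq t_*H^*(v)+C\theta pr.
\]
Let $\gamma:=g-H^*(|v'|)-C(\delta+1/s)$ be the growth rate provided by Lemma \ref{bump}. By \eqref{arrival} and \eqref{small},
\[
\log A_0+(t_1-t_0)\gamma\geq-C\theta pr-o(pr)\geq-K,\qquad K:=C_1\theta pr,
\]
where $C_1$ depends on neither $\theta$ nor $M$.

Let $\log A(t)$ be affine on $[t_0,t_1]$, with $A(t_0)=A_0$ and $A(t_1)=e^{-K}$. Its slope is at most $\gamma$. Also $A(t)\leq1$, because this holds at both ends. By Lemma \ref{bump} and \eqref{semigroup}, Lemma \ref{compare} applies to
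\[
\phi_t:=A(t)\,b_s\big(\cdot-\xi_{j_1}-(t-t_0)v'\big)-W_t.
\]
Hence $u_{t_1}\geq e^{-K}b_s-W_{t_1}$.

\emph{Step 5: ignition.} Apply Lemma \ref{ignite} with $\psi=W_{t_1}$ and $J=Z\setminus\{j_1\}$, noting that $t'\leq C\theta pr$. By \eqref{semigroup} and \eqref{compet},
\[
u_{t_1+t'}(\oo)\geq1-W_{t_1+t'}(\oo)\geq1-C_M\exp\big((C\theta-1/M+o(1))\,pr\big).
\]
Choose $\theta$ with $C\theta<1/(2M)$. The right-hand side then tends to $1$, and Lemma \ref{freeze} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Given $\theta_0>0$, choose $M$ as in Lemma \ref{labels}. The conclusions of Lemmas \ref{gauss} and \ref{labels} hold together with probability at least $1-\theta_0-o(1)$. On this event $\oo$ freezes at $\sgn\Phi$, unless $\Lambda=\infty$ and $\eta(X_N)=1/2$. This follows from Proposition \ref{linear} in the first regime, and from Proposition \ref{front} and Lemma \ref{labels}(iii) in the second. Let $\theta_0\downarrow0$.
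\end{proof}

\section{Consequences for classification}\label{conseq}
Given $X_N$, the label $Y_N$ is independent of $\hat Y$. Hence
\begin{equation}\label{excess}
R_N-R^*=\Ex\Big[|2\eta(X_N)-1|\;;\ \hat Y\neq\sgn(2\eta(X_N)-1)\Big].
\end{equation}

\subsection{The SDIE scheme and the ACE}
\begin{proof}[Proof of Corollary \ref{regimes}]
The first claim in (a) follows from the preceding proof and Lemma \ref{labels}(iii). The second is then the limiting risk of the nearest neighbour rule \cite{CH}, which is valid for every distribution \cite[Chapter 5]{DGL}. Parts (b) and (c) follow from Theorem \ref{main} and \eqref{excess}, together with \eqref{shot} and \eqref{lln} respectively.
\end{proof}

\begin{proof}[Proof of Theorem \ref{threshold}(a)]
The stated condition is equivalent to $mh^d\to\infty$. Indeed, both hold along any subsequence with $\nu\geq1$, and $L=\log D+O(1)$ when $\nu\leq1$. Sufficiency is therefore Corollary \ref{regimes}(c).

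For necessity, pass to a subsequence with $mh^d\to\Lambda<\infty$, along which $m$ is constant or tends to infinity. By symmetry we may assume that $\eta\in(1/2,1)$ on a set $E$ of positive measure. There are three cases.
\begin{itemize}
\item If $m$ is constant, then with a fixed positive probability all the labels are $-1$ and $X_N\in E$. Corollary \ref{regimes}(a) and \eqref{excess} keep $R_N-R^*$ away from zero.
\item If $m\to\infty$ and $\Lambda=0$, then the limiting risk exceeds $R^*$, because $2\eta(1-\eta)\geq\min(\eta,1-\eta)$ with strict inequality on $E$.
\item If $\Lambda>0$, then $\Prob(\Sigma_x<0)>0$ for $x\in E$. Indeed, with positive probability there is a negative point in the unit ball, there is no other point in a large ball, and the points outside that ball contribute less than $e^{-1/2}$ in total. Now use Corollary \ref{regimes}(b).\qedhere
\end{itemize}
\end{proof}

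\subsection{The MBO scheme}
\begin{proof}[Proof of Theorem \ref{threshold}(b)]
The state $u_\tau$ takes values in $\{-1,1\}$, so by Lemma \ref{freeze} it is terminal. Define $w^j_\tau$ as in Section \ref{tools}, but with $g=0$. Then $\hat Y=\sgn\sum_jY_jw^j_\tau(\oo)$. The proof of \eqref{twosided} is unchanged, and now
\[
e^{-2\tau}\tau^k/k!\leq c_k(\tau)\leq\tau^k/k!.
\]
Write $F^\pm:=F^\pm_\tau$ and $\Psi(R):=R\sqrt{\log(e+R)}$. We claim that
\begin{equation}\label{mbokernel}
F^-(\xi)\geq\exp\big(-C(1+\Psi(|\xi|))\big),\qquad F^+(\xi)\leq C\exp\big(-c\Psi(|\xi|)\big).
\end{equation}
For the first bound, keep only the term with $k=\max\big(1,\lceil|\xi|/\sqrt{\log(e+|\xi|)}\rceil\big)$. For the second, sum \eqref{chernoff} over $k$ with $p^2=\frac12\log(e+|\xi|)$.

Condition on $X_N=x$, where $x$ is a Lebesgue point of $\eta$. We treat $\eta(x)>1/2$, the case $\eta(x)<1/2$ being symmetric.

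\emph{Sufficiency.} Let $\nu\to\infty$. On the event of Lemma \ref{gauss},
\[
D\sum_{j\in Z}Y_jw^j_\tau(\oo)\geq\sum_{j:Y_j=1}\frac{F^-(\xi_j)}{\varrho(\xi_j)}-\sum_{j:Y_j=-1}\frac{F^+(\xi_j)}{\varrho(\xi_j)}.
\]
Group the copies of each labelled point. The right-hand side is then a sum of $m$ independent bounded terms, with variance $O(\nu)$ and mean
\[
\nu\int_{\R^d}\Big(\eta(x+\sigma\xi)F^-(\xi)-(1-\eta(x+\sigma\xi))F^+(\xi)\Big)d\xi=\nu\big(2\eta(x)-1+o(1)\big)\sum_kc_k(\tau).
\]
So it is positive with probability tending to one. Integrating over $x$ in \eqref{excess} gives $R_N\to R^*$.

\emph{Necessity.} Pass to a subsequence along which $\nu$ is bounded, so that $\ell$ is bounded below. If $m$ is constant along a further subsequence, then all the labels are wrong with a fixed positive probability, as in part (a). So assume that $m\to\infty$, and let $\eta(x)\in(1/2,1)$.

For a constant $B>1$, consider the event that exactly one label lies within distance $B\ell$ of the origin, that it lies within distance $\ell$, and that it is negative. By the Poisson limit, the probability of this event tends to a positive number. On it, $F^-(\xi_{j_1})\geq\exp(-C(1+\Psi(\ell)))$. The conditional expectation of $\sum_{j:Y_j=1}F^+(\xi_j)$ is at most
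\[
C\nu\int_{|\xi|>B\ell}F^+(\xi)\,d\xi\leq C'\exp\big(-c'B\Psi(\ell)\big),
\]
where $C'$ and $c'$ do not depend on $B$. Here we used \eqref{mbokernel} and $\Psi(B\ell)\geq B\Psi(\ell)$.

Choose $B$ large. By Markov's inequality, with conditional probability at least $1/2$ the single negative label outweighs all the positive labels in the bounds \eqref{twosided}. If the event of Lemma \ref{gauss} also holds, then $\hat Y=-1$. Fatou's lemma and \eqref{excess} now give $\liminf(R_N-R^*)>0$ along the subsequence.
\end{proof}

\subsection{The initial state and the minimisers}\label{last}
\begin{proof}[Proof of Proposition \ref{offset}]
We may assume that $a>0$. The results of Section \ref{tools} do not use the value of $u_0$ on $U$. Apply Lemma \ref{ignite} with $t_1=0$, $K=1+\log(1/a)$, $\psi=0$, and $J=Z$. On the event of Lemma \ref{labels}(i), the bound \eqref{allsources} gives $u_{t'}(\oo)\geq1-C_aMe^{-L}$. Now use Lemma \ref{freeze}, and let $M\to\infty$.
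\end{proof}

The last proof is a Poincar\'e inequality argument of the kind familiar from the degeneracy of Laplace learning \cite{NSZ,CST}.

\begin{proof}[Proof of Proposition \ref{minimisers}]
We return to the finite graph. Divide $\Tor^d$ into congruent cubes with side between $\sigma$ and $2\sigma$. With probability tending to one, each cube contains between $cD$ and $CD$ vertices, and so all degrees are comparable to $D$. Distinct vertices in the same cube or in adjacent cubes are joined with weight at least $c$.

The function that equals $Y$ on $Z$ and $1$ on $U$ has energy at most $CmD$. Hence a minimiser $u$ satisfies
\[
\sum_{i,j}\omega_{ij}(u(i)-u(j))^2\leq CmD,\qquad\sum_i(1-u(i)^2)\leq Cm.
\]
Let $u_Q$ be the mean of $u$ over the vertices in the cube $Q$. By Jensen's inequality, the first bound gives
\[
\sum_Q\sum_{i\in Q}(u(i)-u_Q)^2+D\sum_{Q,Q'\text{ adjacent}}(u_Q-u_{Q'})^2\leq Cm.
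\]
The Poincar\'e inequality on the discrete torus of cubes has constant $C\sigma^{-2}$. So there is $\bar u\in[-1,1]$ with
\[
\sum_i(u(i)-\bar u)^2\leq Cm/\sigma^2=o(N).
\]
The second bound then forces $|\bar u|\to1$, and the claim follows.
\end{proof}

\section{Conclusion}
Under Assumption \ref{ass}, we have determined what the fidelity forced ACE and its SDIE schemes with $\tau<\eps$ compute from the uninformative initial state. Wherever the classes are not equally likely, they compute a Gaussian kernel rule whose bandwidth is set by the time needed to leave the unstable midpoint. The MBO scheme leaves the midpoint in a single step. This is why, with noisy labels, it needs a factor of order $(\log N\sigma^d)^{d/2}$ more of them on the same graph. The gain is asymptotic and logarithmic, and the conclusion depends on starting at the exact midpoint.

Several questions remain open.
\begin{itemize}
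\item For larger $\eps$, interfaces may move after they have formed. Our results do not describe the terminal state in that case.
\item For data on a curved manifold, we expect geodesic Voronoi cells to replace the flat ones. For other normalisations of the Laplacian the jump rate depends on $\rho$, so the partition may respond to the density. We have proved neither statement.
\item Our comparison argument uses the positivity of graph diffusion. It does not extend directly to the Nystr\"om approximations used in \cite{BGL,MKB}.
\end{itemize}

\end{document}
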